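# EXACT ORACLE INEQUALITIES FOR AVERAGE RISK IN GAUSSIAN REGRESSION: WHICH LOSS FUNCTIONS ALLOW THEM?

Claude

*Autonomous unpublished manuscript*

Weighted focused information criteria rank regression models by estimated average risk, under a loss chosen by the user. This paper asks for which losses the risk of the best candidate can actually be attained. The data are Gaussian with known covariance, as in the limit experiment of focused model selection. We consider convex losses that are three times continuously differentiable off the origin, with bounded second and third derivatives in the tails and with one-sided limits, possibly infinite, of the third derivative at zero. Within this class, an oracle inequality with leading constant one and a dimension-free remainder holds at every noise level if and only if the loss is also three times continuously differentiable at zero and has positive curvature there. The remainder then has the optimal order $\log M$, for any $M$ least squares fits to the same data. Linex loss grows too fast to belong to the class. With $n$ observations and bounded weights, its remainder is at most $\exp(C\sqrt{\log n})\log M$, and it is at least $\exp(c\sqrt{\log n})$ for some list of $n$ models.

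## 1. INTRODUCTION

Which regression model is best depends on what is to be estimated and on what the errors cost. The focused information criterion of Claeskens and Hjort (2003) lets the user specify the estimand. Claeskens and Hjort (2008) allow a weighted family of estimands. They derive a weighted criterion, the wFIC, first for squared error and then for the asymmetric linex loss. Both constructions start from an unbiased estimate of each candidate's average risk. Such an estimate need not exist for other losses, and even when it does, it gives no guarantee for the estimator that is finally used.

The natural guarantee is an exact oracle inequality: the final risk exceeds the smallest of the $M$ candidate risks by at most a constant times $\log M$, whatever the sample size and the model dimensions. For squared error this is well understood; see Tsybakov (2003), Leung and Barron (2006), Dalalyan and Salmon (2012), Dai, Rigollet, Xia, and Zhang (2014), and Bellec (2018). Peng (2026) treats the corresponding convex and linear benchmarks. With fixed candidates there are also exact inequalities for Kullback–Leibler loss (Rigollet, 2012) and for strongly convex prediction losses (Lecué and Rigollet, 2014). In all these settings, differences of risks have unbiased estimators. For $L_p$ estimation error, Goldenshluger (2009) selects among fixed candidates with leading constant three.

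This paper determines, within a broad class of convex losses $\rho$ applied to the estimation error, exactly when the guarantee is available. The loss must have a third derivative and positive curvature at zero. No unbiased risk estimator is needed. Two derivatives are far from enough: if $\rho(v)=v^2+|v|^p$ near zero, the price of choosing between two models is bounded for $p>3$ and exceeds $n^{1-\varepsilon}$ for $2<p<3$.

Here is an informal reason. If two fits differ by $d_i$ at observation $i$ and have bias about $b_i$, their losses differ by about $\sum d_i\rho'(b_i)$. The linear and quadratic terms of $\rho'$ can be estimated without bias. The rest usually cannot. But moving a fit toward the unrestricted estimate, by a fraction proportional to $|d_i|$, gains a multiple of $\sum|d_i|b_i^2$. This costs a multiple of $\sum d_i^2$ in variance, which averaging the two fits can pay for. So a term $o(b^2)$ in $\rho'(b)$ need not be estimated at all.

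Section 2 gives the framework, the main theorem, and examples. Section 3 constructs a wFIC for smooth losses, and Section 4 builds from it an estimator that satisfies the exact inequality. Linex loss is treated in Section 5. Section 6 proves that the smoothness condition is necessary, and Section 7 has concluding comments.

## 2. AVERAGE RISK FOR GENERAL LOSS FUNCTIONS

### 2.1. The Framework

We observe $X\sim \mathrm N(\theta,I)$, of any finite dimension. The estimands are $\mu(u)=a(u)^{\mathrm t}\theta$ for $u\in U$, and $W$ is a finite weight measure on $U$. There are $M\ge2$ candidate models $S$. Each is given by an orthogonal projection $P_S$ and yields the estimator $\hat\mu_S(u)=a(u)^{\mathrm t}P_SX$. The models need not be nested, and none need be correct. Write

$$L(\hat\mu)=\int\rho\{\hat\mu(u)-\mu(u)\}\,\mathrm dW(u),\qquad L_S=L(\hat\mu_S).$$

The *regret* of the problem is

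$$\inf_{\hat\mu}\sup_\theta\Big\{\mathrm E L(\hat\mu)-\min_S\mathrm EL_S\Big\},\tag{1}$$

where the infimum is over all estimators. Our bounds involve positive numbers $\sigma$ and $\lambda$ such that

$$|a(u)|\le\sigma\ \text{ for all }u,\qquad \int a(u)a(u)^{\mathrm t}\,\mathrm dW(u)\le\lambda I.\tag{2}$$

Two special cases motivate this formulation.

*The normal linear model.* Let $Y_i\sim\mathrm N(\mu_i,\sigma^2)$ be independent for $i=1,\dots,n$, with $\sigma$ known. Take $X=Y/\sigma$, and let $a(i)$ be $\sigma$ times the $i$th unit vector. The candidates are least squares fits, and the loss is $\sum w_i\rho(\hat\mu_i-\mu_i)$. If $0\le w_i\le1$, we may take $\lambda=\sigma^2$. For unit weights, let $\mathcal R_n(\sigma)$ be the supremum of the regret over all lists of two models.

*The limit experiment of Claeskens and Hjort (2008).* There, model $S$ has error $\Lambda_0(u)+\omega(u)^{\mathrm t}(\delta-G_SD)$. Here $D\sim\mathrm N(\delta,K)$, the matrix $K^{-1/2}G_SK^{1/2}$ is an orthogonal projection, and $\Lambda_0(u)=a_0(u)^{\mathrm t}Z_0$ for an independent standard normal vector $Z_0$. Take

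$$X=(Z_0,K^{-1/2}D),\qquad a=(a_0,-K^{1/2}\omega),\qquad P_S=\operatorname{diag}(I,K^{-1/2}G_SK^{1/2}).$$

Our procedures adjust the wide-model estimate by a function of the differences $\hat\mu_S-a^{\mathrm t}X$, and these depend only on $D$.

### 2.2. The Main Result

Call a convex function $\rho\ge0$ a *regular loss* if

- it vanishes at zero and nowhere else, and is three times continuously differentiable off zero;
- $\rho''$ and $\rho'''$ are bounded on $|v|\ge1$;
- $\rho'''(v)$ has a limit in $[-\infty,\infty]$ as $v\to0$ from each side.

Corners, jumps in curvature, and vanishing curvature at zero are all permitted.

**THEOREM 1.** *For a regular loss $\rho$, the following are equivalent.*

*(i) $\rho$ is three times continuously differentiable on the whole line, and $\rho''(0)>0$.*

*(ii) For every $\sigma$ there is a constant $C=C(\rho,\sigma)$ such that every problem satisfying (2) has regret at most $C\lambda\log M$.*

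*(iii) For every $\sigma$, $\sup_n\mathcal R_n(\sigma)<\infty$.*

*Under (i), the estimator $\hat\mu$ of Section 4.4 satisfies, for all $\theta$ and all $z\ge0$,*

$$\mathrm P\Big\{L(\hat\mu)>\min_SL_S+C\lambda(\log M+z)\Big\}\le e^{-z}.\tag{3}$$

*The factor $\log M$ in (ii) cannot be replaced by one of smaller order.*

Integrating (3) gives (ii), and (ii) contains (iii). We prove (3) in Sections 3 and 4, the last assertion in Section 5.2, and the implication from (iii) to (i) in Section 6.

### 2.3. Examples

1. The robust losses $\log\cosh v$ and $\sqrt{1+v^2}-1$ satisfy (i).

2. Absolute error and the check loss are regular and fail (i). The smoothed check loss $\log(1-p+pe^v)-pv$, with $0<p<1$, has asymptotic slopes $-p$ and $1-p$ and satisfies (i).

3. Squared error with different coefficients for positive and negative errors fails (i). So does $|v|^p$ for $1<p<2$.

4. A regular loss equal to $v^2+|v|^p$ on $[-2,2]$, with $p>2$, satisfies (i) exactly when $p>3$. Section 6.3 shows how large the regret becomes when $p<3$.

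## 3. A wFIC FOR SMOOTH LOSSES

In Sections 3 and 4, $\rho$ is regular and satisfies (i). Hence there are $\Omega\ge1$, $c_0>0$, and $0<r_0\le1$ with

$$\rho''\le\Omega,\qquad|\rho'''|\le\Omega,\qquad\rho''\ge c_0\ \text{ on }[-3r_0,3r_0].\tag{4}$$

The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and $\sigma$. We put $Z=X-\theta$, and $\zeta$ is a standard normal scalar. Integrals without a stated measure are with respect to $W$, and $u$ is usually suppressed.

### 3.1. Some Preliminary Results

Let $v=Pa$ and $w=P'a$ for matrices $P,P'$ of operator norm at most one. By (2) and the Cauchy–Schwarz inequality, for scalar $g$ and vector-valued $f$,

$$\int(v^{\mathrm t}z)^2\le\lambda|z|^2,\qquad\Big\|\int g\,vw^{\mathrm t}\Big\|\le\lambda\sup|g|,\qquad\Big\|\int vf^{\mathrm t}\Big\|_{\mathrm F}^2\le\lambda\int|f|^2.\tag{5}$$

For random variables $A$ and $A'$, write $A\preceq A'$ if

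$$\mathrm E\exp\{(A-A')/(\bar C\lambda)\}\le2$$

for some $\bar C$ that depends only on $\rho$, $\sigma$, and the tolerances $\varepsilon,\eta$ in use. By convexity of the exponential, such relations can be added, chained, and multiplied by positive constants.

**LEMMA 1.** *Let $\varepsilon>0$, and evaluate all functions at $Z$.*

*(a) If $\nabla\Phi$ is $C\lambda$-Lipschitz and $\mathrm E|\nabla\Phi|^2\le C\lambda q$, then $\pm(\Phi-\mathrm E\Phi)\preceq\varepsilon q$.*

*(b) If $J\ge0$ and $\sqrt J$ is $C\sqrt\lambda$-Lipschitz, then $J\preceq2\,\mathrm EJ$ and $\mathrm EJ\preceq2J$.*

*(c) If a continuously differentiable vector field $f$ satisfies $\|Df\|\le C\lambda$ and $|f|^2+\|Df\|_{\mathrm F}^2\le C\lambda J$ pointwise, then $\pm(f^{\mathrm t}Z-\operatorname{Tr}Df)\preceq\varepsilon J$.*

**Proof.** (a) The dual form of the Gaussian transportation inequality (Talagrand, 1996; Bobkov and Götze, 1999) states that

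$$\log\mathrm Ee^{F(Z)}\le\mathrm E\sup_h\{F(Z+h)-|h|^2/2\}.$$

For $F=t\Phi$ with $|t|\le1/(2C\lambda)$, the right side is at most $t\,\mathrm E\Phi+t^2\mathrm E|\nabla\Phi|^2$. Take $|t|$ to be a small multiple of $\min(\varepsilon,1)/\lambda$.

(b) Gaussian concentration and the Poincaré inequality give $(\sqrt J-\sqrt{\mathrm EJ})^2\preceq0$.

(c) We use the Gaussian change of variables, as in Ramer (1974). If $\|t\,Df\|\le1/2$, then $z\mapsto z-tf(z)$ is a diffeomorphism. The power series of the logarithm gives $\log\det(I-t\,Df)\ge-t\operatorname{Tr}Df-t^2\|Df\|_{\mathrm F}^2$. Therefore

$$\mathrm E\exp\big\{t(f^{\mathrm t}Z-\operatorname{Tr}Df)-t^2|f|^2/2-t^2\|Df\|_{\mathrm F}^2\big\}\le1.$$

Choose $t$ as in (a). ∎

Under an asymmetric loss, the best bias for a normal estimator with standard deviation $\tau$ need not be zero. It is the unique root $b_0(\tau)$ of $b\mapsto\mathrm E\rho'(b+\tau\zeta)$.

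**LEMMA 2.** *The function $b_0$ is $C$-Lipschitz on $[0,\sigma]$, and $b_0(0)=0$. Let $e=x+b_0(\tau)+\tau\zeta$ with $\tau\le\sigma$. If $|x|\le r_0$, then $\mathrm P(|e|\le2r_0)\ge c$ and $\mathrm E\rho''(e)\ge c$. For all $x$, $\mathrm E\rho'(e)$ has the sign of $x$, and*

$$c\min(|x|,1)\le|\mathrm E\rho'(e)|\le\Omega|x|.$$

**Proof.** For $j\ge1$ and $0<\tau\le\sigma$,

$$\mathrm E\rho'(j\tau+\tau\zeta)\ge\tfrac12\rho'(\tau)-\Omega\tau\,\mathrm E(\zeta-j)_+.\tag{6}$$

Since $\rho'(\tau)\ge c\tau$, this is positive for a large constant $j$. The same argument on the other side gives $|b_0(\tau)|\le j\tau$. For $|x|\le r_0$, the probability in question is at least $\mathrm P(|b_0/\tau+\zeta|\le r_0/\sigma)\ge c$, and hence $\mathrm E\rho''(e)\ge c$. The case $\tau=0$ is immediate. Integration in $x$ gives the bounds on $\mathrm E\rho'(e)$. Implicit differentiation gives $b_0'=-\mathrm E\{\zeta\rho''(e)\}/\mathrm E\rho''(e)$ at $x=0$, which is bounded. ∎

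### 3.2. The Criterion

Put $\beta_S=P_Sa$, $\alpha_S=\beta_S-a$, and $b_S=\alpha_S^{\mathrm t}\theta$. The error of model $S$ and its observable deviation from the wide estimate are

$$e_S=\hat\mu_S-\mu=b_S+\beta_S^{\mathrm t}Z,\qquad r_S=\hat\mu_S-a^{\mathrm t}X=b_S+\alpha_S^{\mathrm t}Z.$$

Their standard deviations are $\tau_S=|\beta_S|$ and $t_S=|\alpha_S|$, and $\alpha_S^{\mathrm t}\beta_S=0$. We seek a function of $r_S$ that estimates $\mathrm E\rho(e_S)$. Its bias will be measured by

$$V(x)=1-\exp\{-x^2/(4\sigma^2)\},$$

which lies between two constant multiples of $\min(x^2,1)$.

**LEMMA 3.** *For each $0<\eta\le1$ there are functions $h(r;\tau,t)$, for $0\le\tau,t\le\sigma$, with the following properties. Primes denote derivatives in $r$, and $C_\eta$ may also depend on $\eta$.*

*(a) $|h''|+|h'-\rho'|\le C_\eta$, and $h'$ is $C_\eta$-Lipschitz in $(\tau,t)$.*

*(b) With $b=x+b_0(\tau)$, the difference $B(x,\tau)=\mathrm E\rho(b+\tau\zeta)-\mathrm Eh(b+t\zeta;\tau,t)$ is continuous and free of $t$. With $B_\tau$ taken at $\tau>0$,*

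$$|B|+|B_{xx}|\le C\eta,\qquad|B_x|+|B_\tau|\le C\eta V(x).\tag{7}$$

**Proof.** Let $\mathcal K$ be an even Schwartz function with integral one and compactly supported Fourier transform. Put $\psi=\rho*j\mathcal K(j\,\cdot)$ and $\chi=\rho-\psi$. As $j\to\infty$, (4) shows that $\chi,\chi',\chi''\to0$ uniformly, and continuity of $\rho'''$ shows that $\chi'''\to0$ uniformly on $[-1,1]$. Fix $j$ so that

$$|\chi|,\ |\chi'|,\ |\chi''|\le\eta,\qquad|\chi''(v)-\chi''(0)|\le\eta|v|.$$

Dividing Fourier transforms shows that $j\mathcal K(j\,\cdot)$ is the convolution of a Schwartz function with the $\mathrm N(0,2\sigma^2)$ density. Thus $\psi(v)=\mathrm E\psi_0(v+\sqrt2\sigma\zeta)$ for a function $\psi_0$ with $\psi_0''$ and $\psi_0'-\rho'$ bounded.

Write $b_0=b_0(\tau)$, $g_0(x)=\mathrm E\chi(x+b_0+\tau\zeta)$, and $\chi_i=g_0^{(i)}(0)$ for $i=0,1,2$. Define

$$h(r;\tau,t)=\mathrm E\psi_0\big(r+\sqrt{2\sigma^2+\tau^2-t^2}\,\zeta\big)+\chi_0+\chi_2+e^{t^2/2}\{\chi_1\sin(r-b_0)-\chi_2\cos(r-b_0)\}.$$

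Taking expectations gives

$$B(x,\tau)=g_0(x)-g_0(0)-g_0'(0)\sin x-g_0''(0)(1-\cos x).$$

The derivative $B_\tau$ is the same expression with $g_0$ replaced by $g_1(x)=\mathrm E\{(b_0'+\zeta)\chi'(x+b_0+\tau\zeta)\}$.

Both $g_0'$ and $g_1$ have the form $g(x)=\mathrm E\{l(\zeta)\chi'(x+b_0+\tau\zeta)\}$, where $l$ is affine with bounded coefficients. Clearly $|g|+|g'|\le C\eta$. We claim that

$$|g'(x)-g'(0)|\le C\eta|x|.\tag{8}$$

Put $\bar\chi=\chi''-\chi''(0)$. For $|x|\ge\tau$, the claim follows from $|\bar\chi(v)|\le\eta|v|$ and $|b_0|\le C\tau$. For $|x|<\tau$, integration by parts gives

$$|g''(x)|=\tau^{-1}\big|\mathrm E[\{\zeta l(\zeta)-l'\}\bar\chi(x+b_0+\tau\zeta)]\big|\le C\eta,$$

which proves it there too. From (8), $|g(x)-g(0)-g'(0)x|\le C\eta x^2$ and $|g''(0)|\le C\eta$. These bounds give (7). They also show that $\mathrm d\chi_i/\mathrm d\tau=g_1^{(i)}(0)$ is bounded, and (a) follows. ∎

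Our criterion is

$$\hat R_S=\int h(r_S;\tau_S,t_S).\tag{9}$$

**Remark 1.** For squared error one may take $\chi=0$. Then $h=r^2+\tau^2-t^2$, and (9) is the untruncated wFIC, up to a term common to all models. Other focused criteria for nonquadratic losses appear in Claeskens, Croux, and Van Kerckhoven (2006). Approximately unbiased risk estimates for the check loss were developed by Mukherjee, Brown, and Rusmevichientong (2015).

### 3.3. Comparing Two Models

Fix an ordered pair $(S,T)$, and put

$$\gamma=\beta_T-\beta_S,\quad d=\hat\mu_T-\hat\mu_S=\gamma^{\mathrm t}X,\quad m=\mathrm Ed,\quad\nu=|\gamma|,\quad\Delta=\gamma^{\mathrm t}\beta_S,$$

$$x=b_S-b_0(\tau_S),\qquad\tilde r=r_S-b_0(\tau_S)=x+\alpha_S^{\mathrm t}Z,\qquad V=V(x).$$

Since $\|P_T-P_S\|\le1$, (5) applies to $\gamma$. Expanding $\alpha_T^{\mathrm t}\beta_T=0$ gives $\gamma^{\mathrm t}\alpha_S=-\Delta-\nu^2$.

We need a smooth, bounded version of $|d|$. Let $\ell=\nu+|\Delta|^{2/3}$. Points with $\ell=0$ have $d=0$; we set $s=0$ there and omit them from the discussion. Given $\ell_0\in(0,1]$, call $u$ *near* if $0<\ell\le\ell_0$ and *far* if $\ell>\ell_0$. Define

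$$s=s(d)=\frac{\sqrt{d^2+\ell^2}}{1+\sqrt{d^2+\ell^2}}\ \text{ at near points},\qquad s=1\ \text{ at far points}.$$

Let $\ell_*$ and $\Delta_*$ equal $\ell$ and $\Delta$ at near points and zero elsewhere. Since $\ell\le C\nu^{2/3}$,

$$\min(|d|,1)\le2s,\quad\ell_*\le2s,\quad\nu\le Cs,\quad s^2\le\ell_*^2+\min(d^2,1)+C\ell_0^{-3}\nu^2.\tag{10}$$

At near points, $|s^{(j)}(d)|\le C\ell^{1-j}$ for $j=1,2,3$. We shall fix $\ell_0$ in Lemma 7, independently of $\eta$. No constant before that point depends on it.

Put $k=\rho'(b_T)-\rho'(b_S)$ and $\bar s^2=\min(m^2+\nu^2,1)$. The *discrepancy* of the pair is

$$Q=q+\int(s^2+sV),\qquad\text{where }q=\int(k^2+\bar s^2).$$

We also use

$$J_e=\int\{\rho'(e_T)-\rho'(e_S)\}^2,\qquad J_r=\int\{\rho'(r_T)-\rho'(r_S)\}^2.$$

Each expression in braces differs from $k$ by at most $C\bar s$ in root mean square, because the difference is bounded both by $2\Omega(m^2+\nu^2)^{1/2}$ and by $2\Omega\sigma$. Also $c\bar s^2\le\mathrm E\min(d^2,1)\le\bar s^2$. Applying Lemma 1(b) to $J_e$, $J_r$, and $\int\min(d^2,1)$ gives

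$$J\preceq Cq,\qquad q\preceq C\Big(J+\int s^2\Big),\qquad\text{for }J=J_e,\,J_r.\tag{11}$$

The criterion compares the two models to within a small fraction of their discrepancy.

**LEMMA 4.** *With $C$ independent of $\eta$,*

$$\pm\{(L_T-\hat R_T)-(L_S-\hat R_S)\}\preceq C\eta Q.$$

**Proof.** Write $h_S'=h'(r_S;\tau_S,t_S)$ and $N_S=\rho'(e_S)-h_S'$. Then $\bar N=\mathrm EN_S=B_x(x,\tau_S)$. Let

$$\Phi=(L_T-\hat R_T)-(L_S-\hat R_S)-\int\bar N\sin d.$$

By (7) and (10), the last integral is at most $C\eta\int sV$ in absolute value, so it suffices to bound $\Phi$. Its gradient is $C_\eta\lambda$-Lipschitz by (5), and

$$\nabla\Phi=\int(N_T-N_S)\beta_T+\int(h_T'-h_S')a+\int(N_S-\bar N)\gamma+\int\bar N(1-\cos d)\gamma.$$

Both $|\tau_T-\tau_S|$ and $|t_T-t_S|$ are at most $\nu$. By Lemma 3(a), $h_T'-h_S'$ therefore differs from $k$ by at most $C_\eta\bar s$ in root mean square. By (5), the first, second, and fourth terms have second moment at most $C_\eta\lambda q$. The third term has mean zero, so the Poincaré inequality and (5) bound its second moment by

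$$\mathrm E\Big\|\int\{\rho''(e_S)\beta_S-h_S''\alpha_S\}\gamma^{\mathrm t}\Big\|_{\mathrm F}^2\le C_\eta\lambda\int\nu^2\le C_\eta\lambda q.$$

Lemma 1(a) now gives $\pm(\Phi-\mathrm E\Phi)\preceq\eta q$.

With $x_T=b_T-b_0(\tau_T)$, we have $|x_T-x-m|\le C\nu$ and

$$\mathrm E\Phi=\int\big\{B(x_T,\tau_T)-B(x,\tau_S)-\bar Ne^{-\nu^2/2}\sin m\big\}.$$

Where $\bar s=1$, the integrand is $O(\eta)$. Elsewhere, (7) gives

$$B(x+m,\tau_S)-B(x,\tau_S)=\bar Nm+O(\eta m^2),\qquad|B(x_T,\tau_T)-B(x+m,\tau_S)|\le C\eta\nu(V+\bar s^2).$$

Hence $|\mathrm E\Phi|\le C\eta\int(\bar s^2+\nu V)\le C\eta Q$. ∎

## 4. ATTAINING THE RISK OF THE BEST MODEL

We show that $Q$ can be estimated up to constant factors, and that a suitable compromise between $S$ and $T$ gains a fixed fraction of $Q$. For small $\eta$, this gain outweighs the error in Lemma 4.

### 4.1. Weights That Depend on the Data

The weight $s$ is computed from the same data as the errors that it multiplies. Two integrations by parts, in the manner of Stein (1981), control this dependence.

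Call $\pi=\pi_u(d)$ a *multiplier* if $|\pi|\le Cs$, if $\pi$ is constant in $d$ at far points, and if at near points it is smooth with $|\pi'|\le C$ and $|\pi''|\le C/\ell$. Both $s$ and $\Delta s'$ are multipliers.

**LEMMA 5.** *Let $(v,w)$ be $(\alpha_S,\beta_S)$ or $(\beta_S,\alpha_S)$. Let $F=F_u(v^{\mathrm t}Z)$ and $g=g_u(w^{\mathrm t}Z)$, where $F',F'',g,g'$ are continuous and bounded by $C$. For every multiplier $\pi$ and every $\varepsilon>0$,*

$$\pm\int g\,\{\pi\,(F-\mathrm EF)-\pi'\,\gamma^{\mathrm t}v\;\mathrm EF'\}\preceq\int(\varepsilon s^2+C\ell_*^2).$$

**Proof.** Points with $v=0$ contribute nothing. Elsewhere define

$$F^\sharp(y)=\int_0^1\mathrm EF'\big(ty+\sqrt{1-t^2}\,|v|\zeta\big)\,\mathrm dt.$$

Differentiating $\mathrm EF(ty+\sqrt{1-t^2}|v|\zeta)$ in $t$ shows that

$$yF^\sharp(y)-|v|^2(F^\sharp)'(y)=F(y)-\mathrm EF.\tag{12}$$

Also $\mathrm EF^\sharp(v^{\mathrm t}Z)=\mathrm EF'$. The functions $F^\sharp$, $(F^\sharp)'$, and $F^{\sharp\sharp}=(F^\sharp)^\sharp$ are bounded by $C$. Differentiating the normal density in the definition of $F^{\sharp\sharp}$ gives

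$$|(F^{\sharp\sharp})'|\le\frac C{|v|}\int_0^1\frac{t\,\mathrm dt}{\sqrt{1-t^2}}=\frac C{|v|}.$$

Consider the vector field

$$f=\int\phi\,v,\qquad\phi=g\,(\pi F^\sharp+\pi'\,\gamma^{\mathrm t}v\,F^{\sharp\sharp}).$$

Using $v^{\mathrm t}w=0$, and applying (12) to both $F$ and $F^\sharp$, we find

$$f^{\mathrm t}Z-\operatorname{Tr}Df=\int g\,\{\pi(F-\mathrm EF)-\pi'\gamma^{\mathrm t}v\,\mathrm EF'-\pi''(\gamma^{\mathrm t}v)^2F^{\sharp\sharp}\}.$$

At near points $|\gamma^{\mathrm t}v|\le\min(\nu|v|,2\ell^{3/2})$, so the last term is $O(\ell_*^2)$. The same bounds give $|\phi|\le Cs$ and

$$\nabla\phi=\phi_1w+\phi_2v+\phi_3\gamma,\qquad|\phi_1|+|\phi_2|\le Cs,\quad|\phi_3|\le C.$$

In particular $|\nabla\phi|\le Cs$. By (5), $\|Df\|\le C\lambda$ and $|f|^2+\|Df\|_{\mathrm F}^2\le C\lambda\int s^2$. Apply Lemma 1(c). ∎

When $|\mathrm EF'|\le C\sqrt V$, the choice $g=1$, $\pi=s$ gives

$$\pm\int s(F-\mathrm EF)\preceq\int\{\varepsilon s^2+C(\ell_*^{3/2}\sqrt V+\ell_*^2)\}.\tag{13}$$

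We use this together with

$$\ell_*^{3/2}\sqrt V\le\varepsilon'sV+\ell_*^2/\varepsilon'\qquad\text{for every }\varepsilon'>0.\tag{14}$$

### 4.2. Estimating the Discrepancy

An unbiased estimator of $V$ is

$$\hat V=1-\{1-t_S^2/(2\sigma^2)\}^{-1/2}\exp\{-\tilde r^2/(4\sigma^2-2t_S^2)\}.$$

**LEMMA 6.** *For a large constant $C_1$, the statistic $\hat Q=J_r+\int(C_1s^2+s\hat V)$ satisfies $cQ\preceq\hat Q\preceq CQ$.*

**Proof.** The first two derivatives of $\hat V$ in $\tilde r$ are bounded, and $|\mathrm E\hat V'|=|V'(x)|\le C\sqrt V$. By (10), (13), and (14),

$$\pm\int s(\hat V-V)\preceq\int(sV/2+Cs^2).$$

Take $C_1\ge C+1$ and use (11). ∎

### 4.3. A Compromise Between Two Models

For positive constants $\kappa$ and $\Gamma$, and with the real cube root, define

$$\hat\mu_{S,T}=\tfrac34\hat\mu_S+\tfrac14\hat\mu_T-\kappa\xi,\qquad\xi=s\tanh\tilde r+\Gamma\Delta_*^{1/3}\sin d.\tag{15}$$

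The first term of $\xi$ shrinks toward the recentered wide estimate where the models disagree. The second exploits the covariance $\Delta$ between $d$ and $e_S$, and it pays for the term $\ell_*^2$ in Lemma 5.

**LEMMA 7.** *The constants $\Gamma$, $\ell_0$, and $\kappa$ can be chosen, depending only on $\rho$ and $\sigma$, so that*

$$L(\hat\mu_{S,T})\preceq\tfrac34L_S+\tfrac14L_T-cQ.$$

**Proof.** Put $\mathcal G=\int\xi\rho'(e_S)$. The estimator (15) is the average of $(\hat\mu_S+\hat\mu_T)/2$ and $\hat\mu_S-2\kappa\xi$. A convex function with $\Omega$-Lipschitz derivative satisfies

$$\rho\Big(\frac{y+y'}2\Big)\le\frac{\rho(y)+\rho(y')}2-\frac{\{\rho'(y)-\rho'(y')\}^2}{8\Omega}.$$

This and Taylor's formula give

$$L(\hat\mu_{S,T})\le\tfrac34L_S+\tfrac14L_T-\frac{J_e}{16\Omega}-\kappa\mathcal G+\Omega\kappa^2\int\xi^2.$$

We shall require $\Gamma\sqrt{\ell_0}\le\varepsilon_0$, for a small constant $\varepsilon_0\le1/8$ chosen in Step 2. Then the second term of $\xi$ is a multiplier, uniformly in $\Gamma$, and is at most $2\varepsilon_0s$ in absolute value. In particular $|\xi|\le2s$. The lemma will therefore follow, for small $\kappa$, from

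$$\mathcal G+CJ_e\succeq cQ.\tag{16}$$

*Step 1: averaging over the error.* Put $A_1=\mathrm E\rho'(e_S)$ and $A_2=\mathrm E\rho''(e_S)$. Apply Lemma 5 with $v=\beta_S$ and $F=\rho'(e_S)$ to each term of $\xi$. This gives

$$\mathcal G\succeq\int\big\{A_1\xi+A_2\Delta s'\tanh\tilde r+\Gamma A_2|\Delta_*|^{4/3}\cos d-\varepsilon s^2-C\ell_*^2\big\}.$$

The mean of $\tanh\tilde r$ has the sign of $x$, and its absolute value lies between $c\sqrt V$ and $C\sqrt V$. Lemma 5 with $v=\alpha_S$ and $\pi=A_2\Delta s'$ then gives

$$\int A_2\Delta s'\tanh\tilde r\succeq-\int\{\varepsilon s^2+C(\ell_*^{3/2}\sqrt V+\ell_*^2)\}.$$

*Step 2: the gain from shrinkage.* Let $U_0=\{u:|x|\le r_0\}$. Off this nonrandom set, $V\ge c$. We construct $F=F_u(\alpha_S^{\mathrm t}Z)$, eligible for (13), such that $\mathrm EF\ge cV$ and

$$A_1\xi\ge sF-C\Gamma\sqrt{\ell_*V}\,|\sin d|\,1_{U_0}.\tag{17}$$

On $U_0$, take $F=A_1\tanh\tilde r$ and use Lemma 2.

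Off $U_0$, we have $A_1\xi\ge sF_0$, where $F_0=A_1\tanh\tilde r-2\varepsilon_0|A_1|$. Fix $\varepsilon_0$ so small that $\mathrm EF_0\ge c$ there. If $|A_1|\le2+8\Omega\sqrt{1+\sigma^2}$, take $F=F_0$. Otherwise take

$$F=|A_1|/2-4\Omega y,\qquad y=\{1+(\alpha_S^{\mathrm t}Z)^2\}^{1/2}.$$

This function has bounded derivatives and mean at least one. It is also at most $F_0$. Indeed, if $y\le|x|/2$, then $\tilde r$ has the sign of $x$ and $|\tilde r|\ge1$, so $F_0\ge|A_1|/2$. If $y>|x|/2$, then $|A_1|<2\Omega y$, so $F_0\ge-5|A_1|/4\ge F$. This completes the construction.

Combine Step 1 with (13), (14), and (17), and apply Young's inequality to the last term of (17). For every $\varepsilon>0$ we obtain

$$\mathcal G\succeq\int\big\{c_1sV-C_2\ell_*^2-\varepsilon s^2+\Gamma A_2|\Delta_*|^{4/3}\cos d\big\}-C\Gamma^2\int_{U_0}\min(d^2,1),\tag{18}$$

where $c_1$ and $C_2$ do not depend on $\Gamma$, $\ell_0$, or $\varepsilon$.

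*Step 3: choosing the constants.* By Lemma 2, we can fix $\Gamma$ so that $\Gamma A_2\ge2(C_2+1)$ on $U_0$. Since $\cos d\ge1-2\min(d^2,1)$ and $\ell_*^2\le2\nu^2+2|\Delta_*|^{4/3}$, on $U_0$ we have

$$\Gamma A_2|\Delta_*|^{4/3}\cos d-C_2\ell_*^2\ge\ell_*^2-C\{\min(d^2,1)+\nu^2\}.$$

Off $U_0$, the last three terms in the braces of (18) total at least $-\{2(C_2+\Gamma\Omega)\ell_0+\varepsilon\}s$. Fix $\ell_0\le(\varepsilon_0/\Gamma)^2$ and $\varepsilon\le1/2$ so small that this is at least $-c_1sV/2$. Using (10) on $U_0$, and $s^2\le CsV$ off it, we get

$$\mathcal G\succeq c\int(s^2+sV)-C\int_{U_0}\{\min(d^2,1)+\nu^2\}.\tag{19}$$

*Step 4: the gain from averaging.* On $U_0$, the event $|e_S|\le2r_0$ has probability at least $c$. On this event, $|\rho'(e_T)-\rho'(e_S)|\ge c_0\min(|d|,r_0)$. The normal variable $d$ satisfies $\mathrm P\{|d|\le t(m^2+\nu^2)^{1/2}\}\le Ct$ for all $t>0$. Taking $t$ to be a small constant shows that $\mathrm E\{\rho'(e_T)-\rho'(e_S)\}^2\ge c\bar s^2$ on $U_0$. By Lemma 1(b),

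$$\int_{U_0}\{\min(d^2,1)+\nu^2\}\preceq C\int_{U_0}\bar s^2\le C\,\mathrm EJ_e\preceq CJ_e.$$

Together with (19) and (11), this proves (16). ∎

### 4.4. The Final Estimator

For a small constant $\kappa'>0$, define

$$\hat S=\arg\min_S\hat R_S,\qquad\hat T=\arg\min_T\{\hat R_T-\kappa'\hat Q_{\hat S,T}\},\qquad\hat\mu=\hat\mu_{\hat S,\hat T}.$$

The winner of the criterion is thus combined with a partner that scores well and differs from it. This two-stage design comes from the star algorithm of Audibert (2007); see also the midpoint estimator of Kanade, Rebeschini, and Vaškevičius (2024).

**Proof of (3).** Apply Markov's inequality and a union bound over the $M^2$ ordered pairs. With probability at least $1-e^{-z}$, all the relations in Lemmas 4, 6, and 7 hold as ordinary inequalities, up to an additive term $C_\eta\lambda(\log M+z)$. Work on this event, omit such terms, and write $Q_T$ for $Q_{\hat S,T}$. For every $T$,

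$$\begin{aligned}
L(\hat\mu)-L_T&\le\tfrac14(L_{\hat T}-L_{\hat S})+(L_{\hat S}-L_T)-cQ_{\hat T}\\
&\le\tfrac14(\hat R_{\hat T}-\hat R_T)+\tfrac34(\hat R_{\hat S}-\hat R_T)+(C\eta-c)Q_{\hat T}+C\eta Q_T\\
&\le\tfrac14\kappa'(\hat Q_{\hat T}-\hat Q_T)+(C\eta-c)Q_{\hat T}+C\eta Q_T\\
&\le(C\kappa'+C\eta-c)Q_{\hat T}+(C\eta-c\kappa')Q_T.
\end{aligned}$$

Choose first $\kappa'$ and then $\eta$ so small that both coefficients are negative. ∎

**Remark 2.** If a single model must be reported, $\hat S$ comes close to the same bound. For every $\varepsilon>0$, a suitable $\eta$ gives

$$\mathrm EL_{\hat S}\le(1+\varepsilon)\min_S\mathrm EL_S+C_\varepsilon\lambda\log M.$$

To see this, note that $c\min(v^2,1)\le\rho(v)$, that $\rho'^2\le2\Omega\rho$, and that $\ell^2\le C(\tau_S^2+\tau_T^2)$. These give $Q\le C(L_S+L_T+\mathrm EL_S+\mathrm EL_T)$. Since $\mathrm E|\nabla L_S|^2\le2\Omega\lambda\,\mathrm EL_S$, Lemma 1(a) gives $\mathrm EL_S\preceq2L_S$. Hence $Q\preceq C(L_S+L_T)$. Lemma 4 and the union bound complete the argument.

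## 5. WEIGHTED LINEX LOSS

Let $\rho(v)=e^v-v-1$. Any other nonzero linex parameter can be absorbed into $a(u)$. This loss satisfies condition (i), but its exponential tail raises the price of model choice.

**THEOREM 2.** *Under linex loss and (2), put $N=\max\{3,W(U)/\lambda\}$. The regret is at most*

$$\lambda\exp(C\sqrt{\log N})\log M,$$

*where $C$ depends only on $\sigma$. Conversely, consider the normal linear model with unit weights and fixed $\sigma$. For all large $n$ there is a list of $n$ models whose regret is at least $\frac15\exp(\frac12\sigma\sqrt{\log n})$.*

For $n$ models and $n$ observations, the worst-case regret therefore grows faster than every power of $\log n$ and more slowly than every power of $n$.

### 5.1. The Upper Bound

Let $H=C_3\sqrt{\log N}$, with $C_3$ large. Define

$$\tilde\rho(v)=\mathrm E\psi_0(v+\sqrt2\sigma\zeta),\qquad\psi_0''(v)=e^{-\sigma^2}\min(e^v,e^{4H}),$$

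choosing the affine part of $\psi_0$ so that $\tilde\rho(0)=\tilde\rho'(0)=0$. Then $0<\tilde\rho''\le\rho''$, and so $\tilde\rho\le\rho$. For $|v|\le3H$,

$$\rho''(v)-\tilde\rho''(v)\le e^{3H}\,\mathrm E\big(e^{\sqrt2\sigma\zeta};\ \sqrt2\sigma\zeta>H\big)\le e^{-H^2/(8\sigma^2)}.$$

Hence $\rho-\tilde\rho\le1/N$ on $[-3H,3H]$.

The loss $\tilde\rho$ satisfies (4) with $\Omega=e^{4H}$, and with $c_0$ and $r_0$ independent of $H$. We claim that the constant in (3) for this loss is at most $C\Omega^C$, where $C$ depends only on $\sigma$. Two steps of the proof need attention.

- In (6), the bound $|\tilde\rho'(v)|\le|v|e^{|v|}$ lets us replace $\Omega\,\mathrm E(\zeta-j)_+$ by $\mathrm E\{(\zeta-j)_+e^{\sigma(\zeta-j)}\}$. So $j$ and the lower bounds in Lemma 2 do not depend on $H$.
- In Lemma 3 we use the present $\psi_0$, with $\chi=0$. Then $B=0$, and $C_\eta\le C\Omega$ for every $\eta$.

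Every other constant in Sections 3 and 4, including those implicit in $\preceq$, arises from these and from $\Omega$ through finitely many sums, products, quotients, and fixed powers. This proves the claim.

Let $\hat\mu$ be the estimator of Section 4.4 for $\tilde\rho$. Following the limited translation idea of Efron and Morris (1971), let $\hat\mu^\dagger(u)$ be the point of $[a^{\mathrm t}X-2H,\,a^{\mathrm t}X+2H]$ nearest to $\hat\mu(u)$. If $|a^{\mathrm t}Z|\le H$, the new error lies between zero and the old error, and its absolute value is at most $3H$. The complementary event contributes at most

$$\mathrm E\big(e^{2H+|a^{\mathrm t}Z|};\ |a^{\mathrm t}Z|>H\big)\le1/N$$

to the risk at $u$. Writing $\tilde L$ for the loss under $\tilde\rho$, we conclude that

$$\mathrm EL(\hat\mu^\dagger)\le\mathrm E\tilde L(\hat\mu)+2W(U)/N\le\min_S\mathrm EL_S+Ce^{4CH}\lambda\log M+2\lambda.$$

This is the upper bound of Theorem 2.

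### 5.2. The Lower Bound

The following argument applies both to linex loss and to regular losses. In the normal linear model, take the $n$ coordinate axes as the models, and put $t=\sigma\sqrt{\log n}$. Let $\mathrm P_0$ correspond to $\mu=0$. Let $\mathrm P_i$ correspond to $\mu_i=-t$, with all other means zero. Under each of these laws the best candidate has risk at most $\mathrm E\rho(\sigma\zeta)$.

On the event $Y_i\ge-t$, which has $\mathrm P_i$-probability $1/2$, we have $\mathrm{dP}_i/\mathrm{dP}_0\le\sqrt n$. Splitting according to whether $\hat\mu_i\le-t/2$ gives

$$\mathrm E_0\rho(\hat\mu_i)+\frac1n\mathrm E_i\rho(\hat\mu_i+t)\ge\frac1{2n}\min\{\sqrt n\,\rho(-t/2),\,\rho(t/2)\}.$$

Now put prior mass $1/2$ on $\mathrm P_0$ and $1/(2n)$ on each $\mathrm P_i$. Summing over $i$ shows that the regret is at least

$$\tfrac14\min\{\sqrt n\,\rho(-t/2),\,\rho(t/2)\}-\mathrm E\rho(\sigma\zeta).\tag{20}$$

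For linex loss and fixed $\sigma$, this is asymptotic to $e^{t/2}/4$, which completes the proof of Theorem 2. ∎

For a regular loss, take the noise level to be $(\log n)^{-1/2}$. Then $\lambda\log M=1$, while (20) tends to $\rho(1/2)/4>0$. For large $n$ these problems satisfy (2) with any prescribed $\sigma$. This proves the last assertion of Theorem 1.

## 6. NECESSITY OF THE THIRD DERIVATIVE

In this section $\rho$ is any regular loss. We set $\rho'(0)=0$ if the derivative does not exist there, and define

$$\rho^*(t)=\max_{|z|\le1}\{t|z|-\rho(z)\},\qquad t\ge0.$$

We use pairs of priors with nearly equal moments, as Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) do for nonsmooth functionals. It is not enough here to show that the better model cannot be identified. We must also bound what an arbitrary estimator can gain by shrinkage.

### 6.1. A Bound for Two Models

Constant predictions arise as limits of linear models. To $Y_1,\dots,Y_n$ adjoin an observation $Y_0$ with mean $Hz$, and take the models spanned by $(1,0,\dots,0)$ and $(H,1,\dots,1)$. As $H\to\infty$, their risks tend to

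$$\sum_{i=1}^n\rho(-\mu_i)+\mathrm E\rho(\sigma\zeta)\qquad\text{and}\qquad\sum_{i=1}^n\rho(z-\mu_i)+\mathrm E\rho(\sigma\zeta).$$

The extra observation carries no information about $\mu_1,\dots,\mu_n$. So for any finitely supported prior, the Bayes regret against the two constants $0$ and $z$ is at most

$$\mathcal R_n^+(\sigma)=\mathcal R_{n+1}(\sigma)+\mathrm E\rho(\sigma\zeta).$$

For a signed measure $\Theta$ on $[-1,1]$, put

$$\|\Theta\|_\sigma^2=\sum_{j\ge1}\frac{(\int v^j\,\mathrm d\Theta)^2}{j!\,\sigma^{2j}}.$$

**LEMMA 8.** *Let $\sigma\ge1$. Let $G_+$ and $G_-$ be finitely supported distributions on $[-1,1]$ with $G_\pm\{0\}\ge1/2$ and $\int\rho'\,\mathrm dG_\pm=\pm g$. Put $\mathcal I=\int v\rho'(v)\,\mathrm d(G_++G_-)$. There is a random variable $\Xi$ such that*

$$\mathrm E\Xi^2\le ng^2\|G_+-G_-\|_\sigma^2+2\mathcal I^2/\sigma^2$$

*and, for every $z$,*

$$\mathcal R_n^+(\sigma)\ge\frac n2\Big[\max_\pm\int\{\rho(v)-\rho(v+z)\}\,\mathrm dG_\pm-\mathrm E\rho^*(2|\Xi|)\Big].\tag{21}$$

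**Proof.** Choose a sign uniformly, and draw $v_i=-\mu_i$ independently from the corresponding $G_\pm$. On average, the better of the two constants improves on the zero estimator by at least $n/2$ times the maximum in (21).

Now take any estimator. We may assume that $|\hat\mu_i|\le1$. Let $\Lambda_v$ be the likelihood ratio of $\mathrm N(-v,\sigma^2)$ to $\mathrm N(0,\sigma^2)$. Let $p$ be the posterior probability of the plus sign given all observations except $Y_i$, and set

$$\Xi=p\,\Xi_++(1-p)\Xi_-,\qquad\Xi_\pm=\int\rho'(v)\Lambda_v(Y_i)\,\mathrm dG_\pm.$$

In the expectations below, $Y_i\sim\mathrm N(0,\sigma^2)$ is independent of the other observations, which keep their marginal law.

The difference $\rho(\hat\mu_i+v)-\rho(v)$ is at least $\hat\mu_i\rho'(v)$, and it equals $\rho(\hat\mu_i)$ at $v=0$. So the Bayes risk of $\hat\mu_i$, less that of zero, is at least

$$\mathrm E\{\tfrac12\rho(\hat\mu_i)+\hat\mu_i\Xi\}\ge-\tfrac12\mathrm E\rho^*(2|\Xi|).$$

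Summing over $i$ gives (21).

Since $\mathrm E\Lambda_v\Lambda_{v'}=e^{vv'/\sigma^2}$, the variable $\Xi_\pm$ has mean $\pm g$ and variance at most $\mathcal I^2(e^{1/\sigma^2}-1)\le2\mathcal I^2/\sigma^2$. Hence $\mathrm E\Xi^2\le g^2\mathrm E(2p-1)^2+2\mathcal I^2/\sigma^2$.

Let $f_\pm$ be the marginal densities of one observation. Each is at least half the $\mathrm N(0,\sigma^2)$ density $\varphi_\sigma$. The quantity $\mathrm E(2p-1)^2$ is at most the squared Hellinger distance between the two product laws, and this distance is subadditive. Therefore

$$\mathrm E(2p-1)^2\le n\int(\sqrt{f_+}-\sqrt{f_-})^2\,\mathrm dy\le n\int\frac{(f_+-f_-)^2}{\varphi_\sigma}\,\mathrm dy=n\|G_+-G_-\|_\sigma^2.\qquad∎$$

### 6.2. Bounded Regret Forces Smoothness

Assume (iii), so that $\mathcal R_n^+(\sigma)\le C_\sigma$ for all $n$. We prove (i) in four steps.

*Step 1: a sequence of scales.* Let $\mathcal L=\limsup_{t\downarrow0}\rho^*(t)/t^2$. Take $\sigma=1$ and $z=n^{-1/2}$, and put equal prior mass on $\mu\equiv0$ and $\mu\equiv z$. The two laws have a fixed positive overlap, and the better constant has zero loss. So $n\min_\pm\rho(\pm z/2)\le C$. This gives $\rho^*(C'z)\ge z^2$ for a large $C'$, and hence $\mathcal L>0$.

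There are $t_j\to0$ and $C_0<\infty$ such that

$$\rho^*(t_j)/t_j^2\to\mathcal L,\qquad\rho^*(yt_j)\le C_0(y+y^2)\rho^*(t_j)\quad\text{for all }y\ge0.\tag{22}$$

Indeed, $\rho^*(t)\le t$. If $\mathcal L<\infty$, then $\rho^*(t)/t^2$ is bounded, and any sequence attaining the upper limit will do for large $j$. If $\mathcal L=\infty$, let $t_j$ maximize $\rho^*(t)/t^2$ over $t\ge1/j$, and use convexity when $y\le1$.

*Step 2: an inequality for signed measures.* Let $\Theta$ be a finitely supported signed measure on $[-1,1]\setminus\{0\}$ with $g_0=\frac12\int\rho'\,\mathrm d\Theta>0$. Add a common atom to its positive and negative parts, obtaining $\Theta_\pm$ with $\int\rho'\,\mathrm d\Theta_\pm=\pm g_0$. By placing the atom close enough to zero, we also ensure that

$$\mathcal I_0=\int v\rho'\,\mathrm d(\Theta_++\Theta_-)\le2\int v\rho'\,\mathrm d|\Theta|.$$

Put $\varepsilon=2t_j/g_0$. Let $G_\pm$ equal $\varepsilon\Theta_\pm$ off zero, with the remaining mass at zero. For large $j$, Lemma 8 applies with $g=2t_j$.

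Let $z_j$ attain $\rho^*(t_j)$. Then $z_j\to0$, because $\rho(z_j)\le t_j$. Since $\rho$ is differentiable at the nonzero atoms, the maximum in (21) at $z=z_j$ is eventually at least

$$\{1-o(1)\}g|z_j|-\rho(z_j)\ge\rho^*(t_j).$$

Take $n=\lfloor\delta^2/(\varepsilon^2\|\Theta\|_\sigma^2)\rfloor$, where $\delta>0$ is small and depends only on $C_0$. If $2\mathcal I_0\le\delta\sigma g_0$, then $\mathrm E\Xi^2\le2\delta^2g^2$, and (22) gives $\mathrm E\rho^*(2|\Xi|)\le\rho^*(t_j)/2$. Thus $C_\sigma\ge n\rho^*(t_j)/4$. Letting $j\to\infty$, we obtain

$$2\mathcal I_0\le\delta\sigma g_0\quad\Longrightarrow\quad\delta^2g_0^2\mathcal L\le16C_\sigma\|\Theta\|_\sigma^2.\tag{23}$$

One fixed $\Theta$ and a large $\sigma$ show that $\mathcal L<\infty$. Hence $\rho^*(t)\le Ct^2$ for all $t$, and so

$$v\rho'(v)\ge\rho(v)\ge cv^2\qquad\text{on }[-1,1].\tag{24}$$

Since $\mathcal L>0$, (23) also gives, for all finitely supported $\Theta$ on $[-1,1]\setminus\{0\}$ and all $\sigma\ge1$,

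$$\Big|\int\rho'\,\mathrm d\Theta\Big|\le\frac8{\delta\sigma}\int v\rho'\,\mathrm d|\Theta|+C_\sigma'\|\Theta\|_\sigma.\tag{25}$$

*Step 3: an expansion of $\rho'$.* Suppose that $\Theta$ is supported in $0<|v|\le r\le1$ and annihilates $v$ and $v^2$. Then $\|\Theta\|_\sigma\le r\int v^2\,\mathrm d|\Theta|$. Given $0<\eta<1/2$, choose first $\sigma$ large and then $r$ small. By (24) and (25), every such $\Theta$ satisfies

$$\Big|\int\rho'\,\mathrm d\Theta\Big|\le\eta\int v\rho'\,\mathrm d|\Theta|.$$

By the Hahn–Banach theorem, the functional on the left extends, with the same bound, to all finitely supported measures on $0<|v|\le r$. The extension differs from integration against $\rho'$ by a linear combination of the first two moments. Evaluating it at point masses gives numbers $a_1,a_2$ with

$$|\rho'(v)-a_1v-a_2v^2|\le\eta\,v\rho'(v)\qquad\text{for }0<|v|\le r.$$

It follows that $\rho'(v)/v\to a_1$ as $v\to0$. So $a_1$ does not depend on $\eta$, and $a_1>0$ by (24). The upper and lower limits of $\{\rho'(v)-a_1v\}/v^2$ are finite and differ by at most $2\eta a_1$. Since $\eta$ is arbitrary, there is an $a_2$ for which

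$$\rho'(v)=a_1v+a_2v^2+o(v^2),\qquad a_1>0.\tag{26}$$

*Step 4: the third derivative.* By (26),

$$\{\rho'(3v)-2\rho'(2v)+\rho'(v)\}/v^2\to2a_2.$$

The left side is a value of $\rho'''$ between $v$ and $3v$. So both one-sided limits of $\rho'''$ at zero equal $2a_2$. The one-sided limits of $\rho''$ then exist, and by (26) both equal $a_1$. This proves (i) and completes the proof of Theorem 1. ∎

### 6.3. The Size of the Failure

The wide estimator has risk of order $n$, so the regret never has a larger order. Just below the smoothness threshold, it is almost that large.

**PROPOSITION 1.** *Let $\rho$ be a regular loss equal to $v^2+|v|^p$ on $[-2,2]$, with $2<p<3$. For every $\varepsilon>0$, we have $\mathcal R_n(1)\ge n^{1-\varepsilon}$ for all large $n$.*

**Proof.** Fix an integer $j\ge1$. The function $v^{p-1}$ is not a polynomial on $(0,1]$. So there is an odd, finitely supported signed measure $\Theta$ on $[-1,1]$, of total variation at most $1/2$, that annihilates $v,\dots,v^j$ and has $\int\operatorname{sign}(v)|v|^{p-1}\,\mathrm d\Theta>0$.

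Put $r=n^{-1/(2j)}$. Let $G_\pm$ be the images of the positive and negative parts of $\Theta$ under $v\mapsto rv$, with the remaining mass at zero. By symmetry, Lemma 8 applies with

$$g=cr^{p-1},\qquad\mathcal I\le Cr^2,\qquad n\|G_+-G_-\|_1^2\le r^2.$$

Since $p<3$, we have $\mathrm E\Xi^2=o(g^2)$. Also $\rho^*(t)\le t^2/4$. Because $\rho''$ is bounded, taking $z$ to be a small multiple of $g$ makes the maximum in (21) at least $cg^2$. Hence $\mathcal R_n^+(1)\ge cn^{1-(p-1)/j}$ for large $n$, with $c$ depending on $j$. Choose $j>(p-1)/\varepsilon$. ∎

## 7. CONCLUDING COMMENTS

Claeskens and Hjort (2008) worked with two losses for which average risk can be estimated without bias. Theorem 1 shows that, among regular losses, their goal of minimizing average risk can be met under a much weaker condition, and that this condition is also necessary. It concerns only how the loss behaves at zero.

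The weights enter the remainder through $\lambda$ alone. The bound is therefore most informative when they spread over many weakly correlated estimands, so that $\lambda\log M$ is small compared with the best candidate risk. For a single estimand, the remainder is at least of the order of the wide-model variance.

The constants in the construction depend only on $\rho$ and $\sigma$, but we have not optimized them, and they may be large. Our results are exact in the Gaussian experiment with known covariance. Finite-sample versions for generalized linear models would need further approximation arguments.

Two questions remain open. Losses with singularities away from zero, such as Huber's, lie outside the class treated here. For linex loss, Theorem 2 gives the order of the logarithm of the regret when $M=n$, but it does not decide whether the regret is bounded in $n$ when $M$ is fixed.
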